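# Chiral Unitary Statistics of the Staggered Dirac Operator: a Criterion, and a Proof at Infinite Coupling for Large Fixed N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest eigenvalues of the staggered Dirac operator in $U(N)$ lattice gauge theory with $\mu$ massless flavours, in dimension $d\ge3$. The volume tends to infinity and all other parameters are fixed. At infinite coupling, for $\mu\ge2$ and $N\ge N_0(d,\mu)$, we prove that these eigenvalues are of the order of the inverse volume and that, up to one common scale factor, they follow the Bessel process of the chiral Gaussian unitary ensemble. This comes from a criterion valid at every coupling for $N\ge3$, $\mu\ge1$: under a boundedness hypothesis on the quark propagator and a clustering hypothesis on the pion correlator, every limit is a Bessel process with an independent, possibly degenerate, scale. We do not prove that the scale is deterministic.

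## 1 Introduction

In 1993 Shuryak and Verbaarschot [1] conjectured that, when chiral symmetry is broken, the smallest Dirac eigenvalues of a gauge theory are distributed as those of a Gaussian matrix weighted by a power of its determinant. This is the physical motivation for the chiral ensembles, and for the generalized ensemble $|\det x|^{2\mu}e^{-\operatorname{tr}x^2}$ (Verbaarschot, Zahed 1994 [2]), whose global density is studied in (Bouali 2014 [3]).

The conjecture agrees with simulations [4], and universality is known among invariant matrix models [5], [6]. For the gauge theory itself, the closest rigorous result I know is the proof of chiral long range order for one flavour at infinite coupling (Salmhofer, Seiler 1991 [7]). It does not give the law of the eigenvalues. Random matrix statistics have been proved for band matrices of growing width [8], [9] and for finite-volume Anderson models at weak disorder [10]. A lattice Dirac operator has a fixed number of entries in each row, strong and dependent disorder, and no Gaussian component.

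In section 2 we prove the conjecture, up to the scale, under two hypotheses on propagators. We change a few links in a way which leaves two chosen low modes unchanged. This forces the eigenvectors to be conditionally Gaussian, and the propagator between random points then has Pickrell's distribution. In section 3 we verify the hypotheses at infinite coupling for $\mu\geq2$, and we show that the scale is not degenerate when $N$ is large. The hypotheses are not verified at finite coupling, and the group $SU(N)$ is not treated.

The idea of deducing universality from equidistribution of eigenvectors is due to [8]. Characterizing a limit by its invariances is in the spirit of [11] and [12]. The link between Pickrell's measures and the Bessel process is known [13]. Section 3 extends to several flavours the use of reflection positivity [14] made in [7].

We now define the model. Let $d\ge3$, let $L\geq 4$ be even, and put $n=L^d/2$. On $(\mathbb Z/L\mathbb Z)^d$ the letter $x$ denotes an even site, $y$ an odd site, and $z$ any site. Each link carries a matrix $U_{xy}=U_{yx}^*\in U(N)$. Let $D$ be the $nN\times nN$ matrix with blocks $U_{xy}$ for $x\sim y$ and zero otherwise. For $\beta\in\mathbb R$ and an integer $\mu\ge1$, put
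$$\mathcal D=\begin{pmatrix}0&D\\-D^*&0\end{pmatrix},\qquad \mathbb P(dU)=\frac1{Z_\mu}|\det D|^{2\mu}e^{-S(U)}dU,\qquad S=\beta\sum_P\operatorname{Re}\operatorname{tr}U_P .$$
Here $dU$ is the Haar probability and $P$ runs over the plaquettes. This is the staggered theory with Wilson action. The staggered phases have been absorbed in the links, which reverses the sign of the action. Infinite coupling means $\beta=0$.

## 2 Statistical distribution of the smallest eigenvalues

The eigenvalues of $\mathcal D$ are $\pm i\lambda_j$, where $\lambda_1\le\lambda_2\le\cdots$ are the singular values of $D$. Put $\xi_j=n\lambda_j$. Choose singular vectors with $Dv_j=\lambda_ju_j$ and $\sum_x|u_j(x)|^2=\sum_y|v_j(y)|^2=n$. Let $G=D^{-1}$ and $R_K=(K/n+\mathcal D)^{-1}$. Then
$$R_K(x,x')=\sum_j\frac{K\,u_j(x)u_j(x')^*}{K^2+\xi_j^2},\qquad R_K(y,y')=\sum_j\frac{K\,v_j(y)v_j(y')^*}{K^2+\xi_j^2},\tag{2.1}$$
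$$R_K(y,x)=-R_K(x,y)^*=\sum_j\frac{\xi_j\,v_j(y)u_j(x)^*}{K^2+\xi_j^2},\tag{2.2}$$
$$G(y,x)-R_K(y,x)=\sum_j\frac{K^2\,v_j(y)u_j(x)^*}{\xi_j(K^2+\xi_j^2)}.\tag{2.3}$$
The condensate at valence mass $K/n$ and the pion correlator are
$$\rho(K)=\sum_j\frac K{K^2+\xi_j^2},\qquad \Pi(x)=\mathbb E\|R_1(0,x)\|^2,$$
where $\|\cdot\|$ is the Hilbert–Schmidt norm. We write $\operatorname{Av}$ for an average over sites of the indicated parity, and $B_r=[-r,r]^d$. Our hypotheses are the following.

**(H1)** There is $A$ such that $\limsup_L\mathbb E\rho(K)\le A$ for every $K>0$. For fixed $x,y\in\mathbb Z^d$, $G(y,x)$ is tight as $L\to\infty$.

**(H2)** $\displaystyle\lim_{r\to\infty}\limsup_{L\to\infty}\Big(\operatorname{Av}_{x,x'\in B_r}\Pi(x-x')-\operatorname{Av}_x\Pi(x)\Big)=0.$

Let $\zeta_1<\zeta_2<\cdots$ be the Bessel process of the chiral unitary ensemble, that is, the determinantal process on $(0,\infty)$ with kernel
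$$\sqrt{st}\;\frac{sJ_{\mu+1}(s)J_\mu(t)-tJ_{\mu+1}(t)J_\mu(s)}{s^2-t^2}.$$

**Theorem 2.1.—** *Fix $d\ge3$, $N\ge3$, $\mu\ge1$, $\beta\in\mathbb R$, and assume (H1) and (H2). Every sequence $L\to\infty$ has a subsequence along which*
$$(L^d\lambda_j)_{j\ge1}\longrightarrow(\zeta_j/\Sigma)_{j\ge1}\quad\text{in law in }(0,\infty]^{\mathbb N},$$
*where $\Sigma\in[0,\infty)$ is a random variable independent of $(\zeta_j)$.*

Observe that $(\zeta_j)$ has asymptotic density $1/\pi$, so that in the limit $\Sigma=\lim_K\rho(K)$ is the chiral condensate. We prove the theorem after some preliminary results, under its hypotheses.

### 2.1 Resampling method

Choose independent uniform even sites $o_1,o_2,\dots$, and map $(i,z)\in\mathbb N\times\mathbb Z^d$ to $o_i+z$. We call $\{i\}\times\mathbb Z^d$ the $i$-th *sheet*, and $(x_i,y_i)$ the copy in it of a fixed link. The *array* consists of the links and of the entries of $G$ and $R_K$, $K\in\mathbb N$, on all sheets and between them.

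We have
$$\#\{j:\xi_j<K\}\le2K\rho(K),\qquad\sum_{\xi_j\ge K}\xi_j^{-2}\le2\rho(K)/K.\tag{2.4}$$
With (H1) and (2.1)–(2.3), this shows that the array, the $u_j,v_j$, and the $\xi_j\in(0,\infty]$ are jointly tight. From now on we work with a subsequential limit in law, and we discard the indices with $\xi_j=\infty$.

By (2.4) the tails of the series are uniformly small. So (2.1) and (2.3) remain valid, and so does (2.2) between different sheets. We also keep $GD=DG=1$ and $\mathbb E\rho(K)\le A$. Put $\Omega_+=\{\xi_1<\infty\}$, and let $\Omega_0$ be its complement.

By de Finetti's theorem, the data inside the sheets are independent and identically distributed given the $\sigma$-field $\mathcal E$ generated by $(\xi_j)$ and their directing measure. That measure is invariant under even translations. A *right mode* is a field $\sum c_jv_j$ with $c\in\ell^2$, a *left mode* is a field $\sum c_ju_j$, and $\langle\cdot,\cdot\rangle$ denotes the inner product of the coefficients.

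If finitely many links are changed, we write $T=D'-D$ and $\mathcal T=\mathcal D'-\mathcal D$. The new array is determined by
$$G-G'=GTG'=G'TG,\qquad R_K-R_K'=R_K\mathcal TR'_K=R_K'\mathcal TR_K.\tag{2.5}$$
The arrays obtained by changing a given finite set $F$ of links form an *orbit*.

**Proposition 2.2.—**

1. *Given $\mathcal E$, the $v_j(y)$ are orthonormal in $L^2$. For right modes $v,v'$, $\operatorname{Av}_{y\in B_r}v(y)^*v'(y)\to\langle v,v'\rangle$ in probability. The same holds for left modes.*
2. *For $z,z'$ in different sheets, $\mathbb E\|R_K(z,z')\|^2\le A/K$. For $x\sim y$, $\sup_K\mathbb E\log(1+\|R_K(y,x)\|)<\infty$.*
3. *Given the orbit, the links of $F$ have a density proportional to $|\det(1+TG)|^{2\mu}e^{-S}$, where $S$ is restricted to the plaquettes meeting $F$.*

**Proof.—** 1) For finite $L$, put $A_{jk}=\operatorname{Av}_{x\in B_r}u_j(x)^*u_k(x)$ in the first sheet. By (2.1), the difference in (H2) equals
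$$\mathbb E\sum_{j,k}\frac{|A_{jk}-\delta_{jk}|^2}{(1+\xi_j^2)(1+\xi_k^2)}.$$
So in the limit $A_{jk}\to\delta_{jk}$ in probability. Let $u$ be a finite unit combination of the $u_j$. Fatou's lemma in $L$ gives $\mathbb E[|u(x)|^2|\mathcal E]\le1$, and Fatou's lemma in $r$ gives the reverse inequality. Infinite combinations follow by approximation. An odd translation exchanges left and right.

2) The first bound follows from (2.1) and (2.2). For the second, take $L$ finite and fix all links but $U=U_{xy}$. By the Cauchy–Binet formula,
$$\det(K/n+\mathcal D)=|P(U)|^2,\tag{2.6}$$
where $P$ is a vector of holomorphic polynomials of degree at most $N$. The entries of $R_K(y,x)$ are the derivatives $\partial\log|P|^2/\partial U_{ab}$. Such polynomials are determined by their values on $U(N)$. Hence equivalence of norms gives $\|R_K(y,x)\|\le C\sup_{U(N)}|P|/|P(U)|$, and also bounds the conditional density of $U$. Finally $\int\log(\sup|P|/|P|)\,dU\le C$, by the Remez inequality.

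3) For finite $L$, resampling the links of $F$ with this density preserves the law of the array. The density depends continuously on the array, so this fact and (2.5) pass to the limit. There (2.5) still determines the new array, because it gives $(1+R_K\mathcal T)(1-R_K'\mathcal T)=1$, and likewise for $G$. ∎

The density in 3) is positive almost everywhere. Thus a change of links which acts on each orbit as a diffeomorphism between open sets produces an array with absolutely continuous law. Almost sure statements, tightness and convergence in probability then hold for the new array too. We use this without further mention. The event $\Omega_0$, on which $G$ vanishes between different sheets, is invariant under changes of links.

**Lemma 2.3.—** *Let $\Phi$ consist of $k\le N$ columns of $G$ indexed by sites outside the first sheet. On the first sheet these are right modes. Almost surely, if their coefficient vectors are linearly independent, then:*

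1. *$\Phi(y)$ has rank $k$ at every odd site of the sheet;*
2. *if $k=N$ and $y\ne y'$ are neighbours of $x$, then $U_{xy}\Phi(y)$ and $U_{xy'}\Phi(y')$ are not proportional, and their sum is invertible.*

*The same holds for rows of $G$, with left and right exchanged.*

**Proof.—** On an orbit, $\Phi$ is a rational function of the complex matrix $T$. So for every finite set $Y$ of odd sites, the restriction $\Phi_Y$ has almost surely its maximal rank. Its differential $-G(Y,x)T_{xy}\Phi(y)$ therefore maps $\ker\Phi_Y$ into $\operatorname{Ran}\Phi_Y$. As $T_{xy}$ is arbitrary,
$$\Phi(y)\ker\Phi_Y\ne0\text{ for some }y\sim x\quad\Longrightarrow\quad\operatorname{Ran}G(Y,x)\subset\operatorname{Ran}\Phi_Y.$$

Let $Z$ be the set of sites where $\ker\Phi(y)$ is nonzero and of the largest dimension found in the sheet. Let $Z^\circ$ be the set of even sites whose neighbours all lie in $Z$ and have the same kernel. Take a finite $Y\subset Z$ with a common kernel, and let $X$ be its set of neighbours. The implication applies to every $x\in X\setminus Z^\circ$. Taking ranks in $G(Y,X)D(X,Y)=1$, we get
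$$N|Y|\le N|X\cap Z^\circ|+k-1,\qquad\text{hence}\qquad|Y|\le|X\cap Z^\circ|.$$
Sum over the different kernels in a large box and take expectations. This gives $\mathbb P(y\in Z)\le\mathbb P(x\in Z^\circ)$. For $x\sim y$ the second event implies the first, so they coincide almost surely.

Thus, if $Z\neq\emptyset$, a nontrivial combination of the columns vanishes on the whole sheet. By Proposition 2.2(1) its coefficients vanish. This proves 1).

For 2), complex perturbations of three links at $x$ with $T\Phi=0$ leave $\Phi$ unchanged and move the two matrices freely. So the excluded relations are proper algebraic conditions on the orbit. ∎

Fix a unit vector $e\in\mathbb C^N$ and put
$$g_{ik}=e^*U_{x_iy_i}G(y_i,x_k)e .$$
By Proposition 2.2(1), the coefficient vectors of the rows of the $G(y_i,\cdot)$, $i\ge i_0$, almost surely span a dense subspace of $\ell^2$, and likewise for columns. On $\Omega_+$, the lemma for rows shows that some $u_j(x_2)\neq0$. The lemma for columns then gives $G(y_1,x_2)\ne0$. By gauge invariance at $x_1$ and $x_2$,
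$$g_{12}g_{21}\ne0\quad\text{almost surely on }\Omega_+.\tag{2.7}$$

The *phase move* of angle $\theta_i$ in sheet $i$ replaces $U_{x_iy_i}$ by $(1+\tau_iee^*)U_{x_iy_i}$, where $\tau_i=\exp(\mathrm i\theta_i)-1$. We use it to show that a single low mode forces a positive density of them.

**Lemma 2.4.—** *There is no event of positive probability in $\Omega_+$ on which $R_K(x,x)\to0$ in probability as $K\to\infty$. In particular, almost surely on $\Omega_+$, $\limsup_K\rho(K)>0$ and all the $\xi_j$ are finite.*

**Proof.—** Let $\mathcal A_i$ be the essentially largest event on which $R_K(x_i,x_i)\to0$ in probability. It depends only on sheet $i$. It is invariant under phase moves in other sheets, by (2.5) and Proposition 2.2(2).

It is also invariant under the move in sheet $i$. Indeed, on $\{x_i,y_i\}$ we have $R_K'=(1+R_K\mathcal T)^{-1}R_K$ with both factors tight. If $R_K(x_i,x_i)=0$, then $1+R_K\mathcal T$ is block lower triangular and $R'_K(x_i,x_i)=0$. Invariance follows by continuity.

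Suppose that the invariant event $\Omega_+\cap\{\mathbb P(\mathcal A_1|\mathcal E)>0\}$ has positive probability. Condition on it, keep only the sheets where $\mathcal A_i$ occurs, and renumber them. Conditional expectations in one sheet increase at most by the factor $1/\mathbb P(\mathcal A_1|\mathcal E)$. Below, $O$ and $o$ are meant in probability as $t\to\infty$.

*First step.* Put $b_i=e^*U_{x_iy_i}R_t(y_i,x_i)e$. Let $s_l$ be the singular values of $E=(g_{ik}-b_i\delta_{ik})_{i,k\le t}$. We claim that
$$\sum_l\log(1+Cs_l)=o(t)\quad\text{for every }C.\tag{2.8}$$
Write $E=\Theta+E'$, where $\Theta$ comes from (2.3) with $K=t$, and $E'$ from the entries of $R_t$ between different sheets. Then $\|E'\|^2=O(t)$. The matrix $\Theta$ is a sum of rank one matrices, whose norms have conditional mean at most a constant times $t^3/(\xi_j(t^2+\xi_j^2))$. The function $\sum s_l^{1/2}$ is subadditive (Rotfel'd's inequality), and $(s+s^3)^{-1/2}$ is integrable on $(0,\infty)$. So (2.4) gives $\sum s_l^{1/2}=O(t)$.

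Now fix $\epsilon,\eta>0$. Delete the $o(t)$ columns with $\operatorname{tr}R_t(x_k,x_k)>\epsilon$, and the $O(\eta t)$ terms of $\Theta$ with $\xi_j<\eta t$. By (2.1) and the Cauchy–Schwarz inequality, the rest of $\Theta$ has trace norm $O(t\sqrt\epsilon/\eta)$. By orthonormality of the $v_j$, the rest of $E'$ has squared norm $O(\epsilon t)$. Letting $\epsilon\to0$ and then $\eta\to0$, we see that only $o(t)$ of the $s_l$ exceed any given positive number. Together with the previous bound this proves (2.8).

*Second step.* Resample the $t$ phases. Their density is proportional to $|P|^2\prod_i h_i(\theta_i)$, where $P=\det(1+\operatorname{diag}(\tau)g)^\mu$ and the plaquette weights $h_i$ are bounded above and below. In $\bigotimes_iL^2(h_i)$, let $Q_i$ be the orthogonal projection on $f_i=(1+\tau_ib_i)^\mu$ in the $i$-th variable, and put $\mathcal N=\sum_i(1-Q_i)$. We have
$$\det(1+\operatorname{diag}(\tau)g)=\sum_{I}\det E_{II}\prod_{i\in I}\tau_i\prod_{i\notin I}(1+\tau_ib_i).$$
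Expand the $\mu$-th power of this sum. Since $\|f_i\|\asymp(1+|b_i|)^\mu$, and $\sum_{|I|=k}|\det E_{II}|$ is at most the trace norm of $\wedge^kE$, we get for $a>0$
$$\|\exp(a\mathcal N)P\|\le\prod_i\|f_i\|\prod_l\big(1+C\exp(a)s_l\big)^\mu .$$
Also $\|P\|\ge C^{-t}$, because $P(0)=1$ and $P$ has degree at most $\mu$ in each $\tau_i$. Jensen's inequality, Proposition 2.2(2) and (2.8) give
$$a\,\frac{\langle P,\mathcal NP\rangle}{\|P\|^2}\le O(t)+o_a(t),$$
where the first term does not depend on $a$. Hence $\langle P,\mathcal NP\rangle/\|P\|^2=o(t)$.

By exchangeability, $\|(1-Q_1)P\|/\|P\|\to0$. This says that, at the resampled values of the other phases, the function $\theta_1\mapsto P$ makes a vanishing angle with $f_1$. The same is true after resampling $\theta_2$ once more. So the angle between these two functions of $\theta_1$ tends to zero. But resampling preserves the law of the array, so the law of this angle does not depend on $t$. It is therefore zero, and a phase move in sheet 2 does not change $g_{11}$. By (2.5) the change is $-\tau_2g_{12}g_{21}/(1+\tau_2g_{22})$, which contradicts (2.7).

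The last assertion follows from $\mathbb E[\operatorname{tr}R_K(x,x)|\mathcal E]=\rho(K)$. ∎

### 2.2 Gaussian eigenvectors

The *local data* $\ell$ of a sheet are its links, together with the upper limits along $K=2^k$ of the real and imaginary parts of the entries of $R_K$ inside the sheet. By (2.5), Proposition 2.2(2) and the Borel–Cantelli lemma, they are not affected by changes of links in other sheets.

**Proposition 2.5.—** *Let $x,y$ be any two sites of a sheet, and let $a,a'$ be unit vectors depending on $\ell$. On $\Omega_+$,*
$$a^*u_j(x)=\alpha\gamma_j,\qquad a'^*v_j(y)=\alpha'\gamma_j',$$
*where $\alpha,\alpha'\ge0$, and the $\gamma_j,\gamma_j'$ are independent standard complex Gaussian variables, independent of $(\mathcal E,\ell,\alpha,\alpha')$.*

**Proof.—** *First step.* Fix $M$ and take independent standard Gaussian vectors $\eta_i,\eta_i'\in\mathbb C^N$. Put
$$\phi=\sum_{i=2}^MG(\cdot,x_i)\eta_i,\qquad\psi=\sum_{i=2}^MG(y_i,\cdot)^*\eta_i'.$$
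Outside the sheets $2,\dots,M$ these are a right and a left mode. We work on the event that the coefficient vectors of the columns used span a space of dimension at least $N$, and likewise for the rows. These events increase to $\Omega_+$.

For $i>M$, let $w_i\in\mathbb C^N$ be a fixed bounded function of $(\ell,\phi,\psi)$ in sheet $i$. Let $\bar y_i$ be the copy there of a fixed odd site. In the first sheet put
$$W_K(z)=\lim_{m\to\infty}\frac1m\sum_{M<i\le m}KR_K(z,\bar y_i)w_i .$$
Let $c_j$ be the mean of $v_j(\bar y_i)^*w_i$ over sheet $i$. Then $c\in\ell^2$, and by the law of large numbers
$$W_K(y)=\sum_j\frac{K^2c_jv_j(y)}{K^2+\xi_j^2},\qquad W_K(x)=-\sum_j\frac{K\xi_jc_ju_j(x)}{K^2+\xi_j^2}.$$
Thus, in probability, $W_K\to\hat w=\sum c_jv_j$ at odd sites and $W_K\to0$ at even sites. We shall prove that $\hat w$ is a multiple of $\phi$.

Fix $x$ in the first sheet and a set $J$ of one or two of its neighbours. Write $D_Jv=\sum_{y\in J}U_{xy}v(y)$. Choose a uniform unit vector $\nu$ orthogonal to $\psi(x)$ and $D_J\phi$; this is possible as $N\ge3$. Multiply the $U_{xy}$, $y\in J$, on the left by $1+\tau\nu\nu^*$, where $1+\tau$ is uniform on the unit circle.

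Then $T\phi=0$ and $\psi^*T=0$. By (2.5), $\phi$ and $\psi$ are unchanged, and hence so are the $w_i$. We may obtain $\nu$ by projecting an auxiliary Gaussian vector. For fixed auxiliary variables the change is then smooth, and its inverse is the change with the opposite angle. So $W_K'$ converges in the same way as $W_K$, to some $\hat w'$.

By (2.5), for $z=x$ or $z\sim x$,
$$W_K(z)-W_K'(z)=\tau R_K(z,x)\nu\;\nu^*D_JW_K'-\sum_{y\in J}R_K(z,y)T_{xy}^*W_K'(x).\tag{2.9}$$
The last sum tends to zero, since these entries of $R_K$ are tight. Taking $z=x$ gives
$$\nu^*R_K(x,x)\nu\cdot\nu^*D_J\hat w'\to0 .$$
By Lemma 2.3, given the array, $\psi(x)$ and $D_J\phi$ are independent nondegenerate Gaussian vectors. So $\nu$ has a conditional density on the sphere, and $\|R_K(x,x)\|/\nu^*R_K(x,x)\nu$ is tight. Lemma 2.4 now forces $\nu^*D_J\hat w'=0$. Taking $z\sim x$ in (2.9), we get $\hat w'(z)=\hat w(z)$. Since $\nu$ was uniform,
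$$D_J\hat w\in\operatorname{span}\big(\psi(x),D_J\phi\big).$$

By Lemma 2.3, the vectors $\psi(x)$, $U_{xy}\phi(y)$, $U_{xy'}\phi(y')$ are linearly independent for $y\neq y'$. Comparing $J=\{y\}$, $\{y'\}$ and $\{y,y'\}$, we obtain scalars such that
$$\hat w(y)=\sigma_x\phi(y)+\sigma_{xy}U_{xy}^*\psi(x)\qquad(y\sim x).$$
In the same way $\phi(y)$, $U_{xy}^*\psi(x)$, $U_{x'y}^*\psi(x')$ are linearly independent for $x\ne x'$. Hence $\sigma_{xy}=0$, and $\sigma_x$ does not depend on $x$. By Proposition 2.2(1), the coefficients of $\hat w$ and $\phi$ are proportional.

*Second step.* Apply this to a countable determining family of continuous functions $w$. As $M,\eta,\eta'$ vary, the coefficients of $(\phi,\psi)$ run over a dense subset of $\ell^2\times\ell^2$. By continuity, for all modes $\phi\neq0$, $\psi$, $v$ with fixed coefficients,
$$\langle\phi,v\rangle=0\quad\Longrightarrow\quad\mathbb E[v(y)\mid\mathcal E,\ell,\phi(\cdot),\psi(\cdot)]=0 .$$
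For bounded $f$, consider
$$\chi(\phi,\psi)=\mathbb E\big[f(\ell)\exp\big(\mathrm i\operatorname{Re}(a^*\psi(x)+a'^*\phi(y))\big)\,\big|\,\mathcal E\big].$$
It is constant along each curve $\phi\cos s+v\sin s$ with $\langle\phi,v\rangle=0$ and $\langle v,v\rangle=\langle\phi,\phi\rangle$. Any two vectors are orthogonal to a third, so $\chi$ depends on $\phi$ only through its norm. By symmetry the same holds for $\psi$.

Thus, given $\mathcal E$ and $\ell$, the joint law of the two sequences is invariant under separate unitary transformations. By the Schoenberg–Freedman theorem [15], an infinite unitarily invariant sequence is a standard Gaussian sequence times an independent scale. We apply it conditionally to each sequence in turn. ∎

Since $\sum_j\xi_j^2/(K^2+\xi_j^2)^2\le\rho(K)/K$, formulas (2.1) and (2.3) now give, almost surely along $K=2^k$,
$$a'^*G(y,x)a=b+\alpha\alpha'\sum_j\frac{\gamma_j'\bar\gamma_j}{\xi_j},\qquad b=\lim a'^*R_K(y,x)a,\tag{2.10}$$
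$$a^*R_K(x,x)a-\alpha^2\rho(K)\to0,\qquad a'^*R_K(y,y)a'-\alpha'^2\rho(K)\to0.\tag{2.11}$$
In particular $b$ is a function of $\ell$.

**Proof of theorem 2.1.—** On $\Omega_0$ put $\Sigma=0$. On $\Omega_+$, the sequence $\rho(2^k)$ has a positive upper limit by Lemma 2.4, and a finite lower limit by Fatou's lemma. Its consecutive ratios lie in $[\frac12,2]$, so it has a limit point in $(0,\infty)$. Choose one, $\Sigma$, as a measurable function of the set of limit points.

Now $\rho(K)$ is the average of $\operatorname{tr}R_K(x_i,x_i)$ over $i$. By (2.5) and Proposition 2.2(2), a phase move changes $\rho(2^k)$ by a quantity tending to zero almost surely. So it does not change $\Sigma$.

*First step.* Apply Proposition 2.5 to $(x_i,y_i)$ with $a=e$ and $a'=U_{x_iy_i}^*e$. Put $c_i=\Sigma\alpha_i^2$ and $c_i'=\Sigma\alpha_i'^2$; they are positive by (2.7). Then
$$g_{ik}=b_i\delta_{ik}+\sqrt{c_i'c_k}\,Z_{ik},\qquad Z_{ik}=\sum_j\frac{\gamma'_j(i)\bar\gamma_j(k)}{\Sigma\xi_j}.\tag{2.12}$$

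Make a phase move of fixed angle in sheet 1, and denote the new quantities by a tilde. We keep the old vector $a'$; the new one only multiplies the first row by a phase. The numbers $b_i,c_i,c_i'$ do not change for $i\ne1$. Put $h=\sqrt{c_1c_1'}$ and $\Lambda=|1+\tau b_1|^2+|\tau|^2h^2$. Take the limit of (2.5) along a subsequence where $\rho\to\Sigma$, using (2.10) and (2.11). We obtain
$$\begin{pmatrix}\tilde c_1&-\overline{\tilde b_1}\\\tilde b_1&\tilde c_1'\end{pmatrix}^{-1}=\begin{pmatrix}c_1&-\bar b_1\\b_1&c_1'\end{pmatrix}^{-1}+\begin{pmatrix}0&\tau\\-\bar\tau&0\end{pmatrix},$$
that is,
$$\tilde c_1=c_1/\Lambda,\qquad\tilde c_1'=c_1'/\Lambda,\qquad\tilde b_1=\big(b_1+\bar\tau(|b_1|^2+h^2)\big)/\Lambda .$$
Also $\tilde g_{ik}=g_{ik}-\tau g_{i1}g_{1k}/(1+\tau g_{11})$. Put
$$p=\frac{1+\tau b_1}{\sqrt\Lambda},\qquad q=\frac{\tau h}{\sqrt\Lambda},\qquad\jmath(Z)=p+qZ_{11}.$$
Then $|p|^2+|q|^2=1$ and $1+\tau g_{11}=\sqrt\Lambda\,\jmath$. Substitution gives, for $i,k\ne1$,
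$$\tilde Z_{11}=\frac{\bar pZ_{11}-\bar q}\jmath,\quad\tilde Z_{1k}=\frac{Z_{1k}}\jmath,\quad\tilde Z_{i1}=\frac{Z_{i1}}\jmath,\quad\tilde Z_{ik}=Z_{ik}-\frac{qZ_{i1}Z_{1k}}\jmath .$$
Restrict $Z$ to its $t\times t$ corner, and identify it with its graph in $\mathbb C^t\oplus\mathbb C^t$. These formulas say that the graph is moved by the unitary matrix $\left(\begin{smallmatrix}p&q\\-\bar q&\bar p\end{smallmatrix}\right)$, acting on the first coordinates of the two summands. In particular
$$\det(1+\tilde Z^*\tilde Z)=|\jmath|^{-2}\det(1+Z^*Z).\tag{2.13}$$

*Second step.* Let $m_i$ consist of $(b_i,c_i,c_i')$ and the links of sheet $i$. Given $\mathcal E$, the $m_i$ are independent with a common law $\varpi$, and they are independent of $Z$. Hence the conditional law $\mathsf Q$ of $Z$ given $(\Sigma,m_1,m_2,\dots)$ depends only on $(\Sigma,\varpi)$. The move fixes this pair, and it acts bijectively on $m_1$.

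By Proposition 2.2(3), the Radon–Nikodym factor of the move is $|\jmath(Z)|^{2\mu}$ times a function of $m_1$. Disintegrating, we find almost surely, for all $F\ge0$,
$$\int F(\tilde Z)|\jmath|^{2\mu}d\mathsf Q=\int|\jmath|^{2\mu}d\mathsf Q\int F\,d\mathsf Q .$$
This holds for all rational angles together, so we may suppose $pq\ne0$.

By (2.13), the above unitary matrix multiplies the measure $\mathsf M=\det(1+Z^*Z)^\mu\mathsf Q$ on the Grassmannian by a positive constant. By (2.12), $\mathsf M$ is invariant under $U(t)\times U(t)$. The diagonal matrices and one such matrix with $pq\neq0$ generate $U(2)$, so all these transformations generate $U(2t)$. The multiplier is a homomorphism from $U(2t)$ to the positive reals. It is trivial on scalars and on commutators, hence trivial.

So $\mathsf M$ is invariant. It is finite on an open set, so it is a multiple of the invariant probability. Therefore $\mathsf Q$ is Pickrell's measure
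$$\mathsf Q(dZ)=\text{const}\cdot\det(1+Z^*Z)^{-2t-\mu}dZ .$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $Z$. The numbers $r_j=1/(1+s_j^2)$ form the Jacobi ensemble on $[0,1]$, with density proportional to $\prod r_j^\mu\prod_{j<k}(r_j-r_k)^2$. By its hard edge limit [16], $(2t\sqrt{r_j})_j\to(\zeta_j)_j$ in law as $t\to\infty$. On the other hand, (2.12), the law of large numbers and $\sum\xi_j^{-2}<\infty$ give $s_j/t\to1/(\Sigma\xi_j)$ in probability.

Thus, given $\Sigma>0$, the sequence $(2\Sigma\xi_j)$ is the Bessel process. Since $2\xi_j$ is the limit of $L^d\lambda_j$, the theorem follows. ∎

## 3 Asymptotics of the smallest eigenvalues at infinite coupling

**Theorem 3.1.—** *Let $\beta=0$, $d\ge3$ and $\mu\ge2$.*

1. *(H1) and (H2) hold. So Theorem 2.1 applies for every $N\ge3$.*
2. *There is $N_0(d,\mu)$ such that, for every fixed $N\ge N_0$, every limit has $\Sigma>0$ almost surely. Consequently, as $L\to\infty$ through all even integers, $L^d\lambda_1$ is tight in $(0,\infty)$ and*
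$$(\lambda_j/\lambda_1)_{j\ge1}\longrightarrow(\zeta_j/\zeta_1)_{j\ge1}\quad\text{in law.}$$

We first establish the inequalities needed in the proof.

### 3.1 Infrared inequalities

Write each of the $\mu$ factors $\det\mathcal D$ as a Grassmann integral. Let $M_z^{ab}=\bar\psi^a_z\psi^b_z$ be the $\mu\times\mu$ meson matrices; their entries commute. For $\mu\times\mu$ matrices $h_z$, the Haar integral of $\det(\mathcal D\otimes1+h^{\mathsf T})$ equals
$$\int\prod_ze^{\operatorname{tr}h_zM_z}\prod_{x\sim y}B_{xy},\qquad B_{xy}=\int_{U(N)}e^{\operatorname{tr}UJ+\operatorname{tr}U^*J'}dU,$$
where $J_{ji}=\sum_a\bar\psi^a_{xi}\psi^a_{yj}$ and $J'_{ij}=-\sum_a\bar\psi^a_{yj}\psi^a_{xi}$. The integral at one site is determined by $\int e^{\operatorname{tr}hM}=(\det h)^N$. Put
$$\delta=\frac1{4(N+\mu)}.$$

**Lemma 3.2.—** *The function $B'_{xy}=e^{-\delta\operatorname{tr}M_xM_y}B_{xy}$ is a combination with nonnegative coefficients of Schur polynomials of $M_xM_y$.*

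**Proof.—** Anticommutation gives $\operatorname{tr}(JJ')^k=(-1)^{k-1}\operatorname{tr}(M_xM_y)^k$. So $s_\kappa(JJ')=s_{\kappa'}(M_xM_y)$, where $\kappa'$ is the conjugate partition, and this vanishes if $\kappa_1>\mu$.

Let $\mathbb L$ be the operator $\exp(-\delta\sum\partial_{U_{ij}}\partial_{\bar U_{ij}})$ followed by Haar integration. Then $B'=\mathbb L\,e^{\operatorname{tr}UJ+\operatorname{tr}U^*J'}$. We have $e^{\operatorname{tr}X}=\sum a_\kappa s_\kappa(X)$ with $a_\kappa>0$. Since $\mathbb L$ is bi-invariant, Schur orthogonality gives
$$B'=\sum_\kappa\frac{a_\kappa^2}{s_\kappa(1_N)^2}\,\mathbb L[s_\kappa(UU^*)]\,s_{\kappa'}(M_xM_y).$$

The operator in $\mathbb L$ is Wick ordering. It keeps the top degree part of a polynomial, and makes it orthogonal to all lower degrees for the Gaussian measure of variance $\delta$. It therefore sends $s_\kappa(UU^*)$ to
$$\delta^{|\kappa|}\det[p_{\kappa_i+N-i}(t_j)]\big/\det[p_{N-i}(t_j)],$$
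where the $t_j$ are the eigenvalues of $UU^*/\delta$, and the $p_k$ are the monic Laguerre polynomials for the weight $e^{-t}$.

Put $m=N+\mu$. The zeros of $p_m$ are less than $4m=1/\delta$. By continuity it suffices to show that, for distinct $t_j$ beyond these zeros, no two maximal minors of $[p_k(t_j)]_{k<m,\,j\le N}$ have opposite signs. This is a total positivity property in the manner of [17].

Let $\mathsf J$ be the $m\times m$ tridiagonal recurrence matrix. The $j$-th column is a multiple of $(t_j-\mathsf J)^{-1}e_m$. So the column space is spanned by the last $N$ columns of $\prod_j(t_j-\mathsf J)^{-1}$. Each $t_j-\mathsf J$ is a product of two bidiagonal matrices with positive diagonal and nonpositive off-diagonal entries. Hence its inverse has nonnegative minors, and so has the product. ∎

Let $\mathbb E_m$ be the expectation for the weight $\det(m+\mathcal D)^\mu$, $m\ge0$, and let $\langle\cdot\rangle_m$ be the corresponding normalized Grassmann integral. For a reflection $\vartheta$ in planes bisecting links, put $\vartheta M_z^{ab}=M_{\vartheta z}^{ba}$, extended antilinearly.

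On a bisected link, $s_{\kappa'}(M_xM_y)=\sum F\,\vartheta F$, where $F$ runs over the matrix coefficients at $M_x$ of the representation $\kappa'$. So $\langle\cdot\rangle_m$ is reflection positive. The Schwarz inequality and the chessboard estimate [14] give, for $F_z=(M_z^{11})^j/j!$ and any set $X$ of sites,
$$\langle M_x^{11}\rangle_m^2\le\langle M^{11}_xM^{11}_y\rangle_m\quad(x\sim y),\qquad\Big|\Big\langle\prod_{z\in X}F_z\Big\rangle_0\Big|\le\Big\langle\prod_{z}F_z\Big\rangle_0^{|X|/L^d}.\tag{3.1}$$

Let $\Delta$ be the lattice Laplacian, so that $-\Delta$ has symbol $\omega(q)=2\sum(1-\cos q_i)$. Put $\omega_*(q)=1/\omega(q)+1/\omega(q+\boldsymbol\pi)$, where $\boldsymbol\pi=(\pi,\dots,\pi)$. This function is integrable because $d\geq3$.

**Proposition 3.3.—** *Let $h$ be a real function on the torus and $f=-\Delta h$. Then*
$$\sum_{z,z'}f_zf_{z'}\,\mathbb E_m\|(m+\mathcal D)^{-1}(z,z')\|^2\le(h,-\Delta h)/\delta,\tag{3.2}$$
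$$\mathbb E\det(1+G^*fGf)^2\le\exp\big((h,-\Delta h)/\delta\big).\tag{3.3}$$

**Proof.—** Put $\Psi_x=\mathrm iM_x$ and $\Psi_y=-\mathrm iM_y$. Then $\vartheta\Psi_z^{ab}=\Psi^{ba}_{\vartheta z}$. For Hermitian matrices $H_z$, let
$$Z(H)=\int\prod_ze^{m\operatorname{tr}M_z+d\delta\operatorname{tr}\Psi_z^2}\prod_{x\sim y}B'_{xy}\,e^{-\frac\delta2\operatorname{tr}(\Psi_x-\Psi_y-H_x+H_y)^2}.$$
Expand the factors on the bisected links. Lemma 3.2 and the Schwarz inequality give $|Z(H)|^2\le Z(H^+)Z(H^-)$, where $H^\pm$ are obtained by reflecting the two halves of $H$.

As $Z$ is a polynomial times a Gaussian in the gradient of $H$, $|Z|$ attains its maximum. A maximizer with the fewest nonzero gradients must be constant, since otherwise a reflection would give one with fewer. So $|Z(H)|\le Z(0)$, which after rescaling $H$ reads
$$\Big|\Big\langle\exp\sum_z\operatorname{tr}(-\Delta H)_z\Psi_z\Big\rangle_m\Big|\le\exp\Big(\frac1{2\delta}\sum_z\operatorname{tr}H_z(-\Delta H)_z\Big).$$
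The second order term for $H=h\operatorname{diag}(1,-1,0,\dots,0)$ gives (3.2). The choice $H=h\operatorname{diag}(1,1,0,\dots,0)$, $m=0$, gives (3.3). ∎

Note that the determinant in (3.3) is real.

Let $Q_X$ be the coefficient of $\prod_{z\in X}m_z^j$ in $\det(\mathcal D+\operatorname{diag}(m_z))/\det\mathcal D$. It is nonnegative, because the principal minors of $\mathcal D$ are. It is a polynomial in the entries of $G$ and $G^*$ on $X$. For a link $X=\{x,y\}$, it is the elementary symmetric function $e_j(G(y,x)^*G(y,x))$.

**Proposition 3.4.—** *There is $c>0$ such that, for $N\ge N_1(d)$ and $j\le N$,*
$$\mathbb EQ_X\le\Big(\tbinom Nj(2d)^{N-j}e^{-cN}\Big)^{|X|}.$$

**Proof.—** By (3.1) we may take for $X$ the whole torus. Then $Q_X\det\mathcal D$ is a sum of $\binom Nj^{L^d}$ minors of order $(N-j)L^d$, and $\mathcal D$ has operator norm at most $2d$. By log-convexity, $Z_\mu/Z_{\mu-1}\ge Z_1$. It remains to bound $Z_1$ from below.

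For one flavour the link integral gives the dimer formula (see [7])
$$Z_1=N!^{L^d}\sum_{(k_{xy})}\prod_{x\sim y}\frac{(N-k_{xy})!}{N!\,k_{xy}!},$$
where the integers $k_{xy}\geq0$ have sum $N$ at each site. Keep one term with $k_{xy}=N/2d+O(1)$. Stirling's formula gives $L^{-d}\log Z_1\ge\frac N2(\log(2d)-1)-O(\log N)$. ∎

**Proof of theorem 3.1.—**

**First step: the hypotheses.** With the notation (2.6),
$$\langle M_x^{11}M_y^{11}\rangle_m=\mathbb E_m\sum_{a,b}|\partial P/\partial U_{ab}|^2/|P|^2 .$$
The conditional density of the link is proportional to $|P|^{2\mu}$, so this is bounded by equivalence of norms. By (3.1), $\langle M_x^{11}\rangle_m\le C$. Integrating in $m$ from $0$ to $K/n$, we get
$$\mathbb E\prod_j(1+K^2/\xi_j^2)^\mu\le e^{CK}.\tag{3.4}$$
Jensen's inequality and $\log(1+s)\ge s/(1+s)$ give $\mathbb E\rho(K)\le C$.

The function $\mathbb E\|\mathcal D^{-1}(0,z)\|^2$ vanishes at even $z$, so its Fourier transform changes sign under $q\mapsto q+\boldsymbol\pi$. By (3.2), this transform is bounded in modulus by $\omega_*/\delta$ for $q\ne0,\boldsymbol\pi$. Therefore
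$$\mathbb E\|G(y,x)\|^2=\mathbb E\sum_j\xi_j^{-2}+r_L(y-x),\tag{3.5}$$
where $|r_L|\le C$, and $\operatorname{Av}_{x,y\in B_r}r_L(y-x)\to0$ when $L\to\infty$ and then $r\to\infty$. By (3.4), $\sum\xi_j^{-2}$ is bounded in $L^2$. This proves (H1).

Let $f$ be the uniform probability on the even sites of $B_r$, minus the uniform probability on all even sites. The difference in (H2) is the expectation of the nonnegative variable $\sum f_xf_{x'}\|R_1(x,x')\|^2$. By (3.4), $\mathbb E\le C\,\mathbb E_{1/n}$ on nonnegative variables. So (3.2) bounds the difference by $C(f,(-\Delta)^{-1}f)$. This tends to zero in the iterated limit, by dominated convergence in Fourier space. Part 1 is proved.

**Second step: no long range order on $\Omega_0$.** Take a limit as in section 2. Suppose that $\mathbb P(\Omega_0)>0$, and write $\mathbb E^\circ=\mathbb E[\,\cdot\,|\Omega_0]$. By (3.5) and Fatou's lemma,
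$$\limsup_r\operatorname{Av}_{x,y\in B_r}\mathbb E\|G(y,x)\|^2\le\mathbb E\sum_j\xi_j^{-2}.$$
On $\Omega_+$, formula (2.10) applied to each entry gives
$$\mathbb E[\|G(y,x)\|^2\mid\mathcal E]\ge\mathbb E[|u_1(x)|^2|v_1(y)|^2\mid\mathcal E]\sum_j\xi_j^{-2}.$$
By Proposition 2.2(1) and Fatou's lemma, $\Omega_+$ alone accounts for the whole upper bound. So the box averages of the bounded function $\Pi^\circ(y-x)=\mathbb E^\circ\|G(y,x)\|^2$ tend to zero. We extend $\Pi^\circ$ by zero to even sites.

**Third step: the inequalities hold on $\Omega_0$.** Apply (3.3) to the sum of the copies of a finitely supported $h$ in $k$ sheets. On $\Omega_0$ the sheets are decoupled, so the squared determinant is a product $O_1\cdots O_k$ of conditionally independent copies of a variable $O\ge0$. Fatou's lemma gives
$$\mathbb E\big[1_{\Omega_0}\mathbb E[O|\mathcal E]^k\big]\le\exp\big(k(h,-\Delta h)/\delta\big).$$
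Letting $k\to\infty$, we see that (3.3) holds for $\mathbb E^\circ$. The same argument gives Proposition 3.4 for $\mathbb E^\circ$.

The second order term of (3.3) says that $\omega/\delta-\omega^2\widehat{\Pi^\circ}$ is a positive distribution. Using the sign change as before, we see that outside $\{0,\boldsymbol\pi\}$ the distribution $\widehat{\Pi^\circ}$ is a function bounded in modulus by $\omega_*/\delta$. Since $\Pi^\circ$ is bounded, what remains is a pair of opposite point masses at $0$ and $\boldsymbol\pi$. They vanish by the second step. Hence
$$\mathbb E^\circ\|G(y,x)\|^2\le C_d(N+\mu).\tag{3.6}$$

**Fourth step: the contradiction.** For $y\sim x$ put $U=U_{xy}$ and $\Gamma=UG(y,x)$. Since $DG=1$, the traces of these $2d$ matrices have sum $N$. Choose $y$ with $\operatorname{Re}\mathbb E^\circ\operatorname{tr}\Gamma\ge N/2d$.

Given its orbit, this link has law $|F(U)|^2dU$, where the polynomial $F$ is a multiple of $\det(1+TG)^\mu$. Let $F=\sum F_\kappa$ be its Peter–Weyl decomposition, and choose a partition $\kappa$ with probability $\|F_\kappa\|^2$. As $F$ has degree at most $\mu$ in each row of $U$, $\kappa$ has at most $\mu$ columns. Call their lengths $N\ge k_1\ge\cdots\ge k_\mu\ge0$. The Euler and Casimir operators give
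$$\mathbb E^\circ\sum_ak_a=\mu\,\mathbb E^\circ\operatorname{tr}\Gamma,\qquad\mathbb E^\circ\sum_ak_a(N-k_a+2a-1)=\mu^2\,\mathbb E^\circ\|\Gamma\|^2.$$
By the first identity, $k_1\ge N/4d$ with probability at least $1/4d$. By the second, (3.6) and Markov's inequality, there is an integer $r=r(d,\mu)$ such that $k_1\ge N-r$ with probability at least $1/8d$. Put $j=N-r$.

The Capelli operator $\sum_{|I|=|J|=j}\det U_{IJ}\det\partial_{IJ}$ multiplies $F_\kappa$ by
$$\sum_{i_1<\cdots<i_j}(\kappa_{i_1}+j-1)(\kappa_{i_2}+j-2)\cdots\kappa_{i_j}$$
(see [18]). This number is nonnegative, and it is at least $j!$ if $k_1\ge j$. By Cayley's identity, the same operator sends $F$ to $\mu(\mu+1)\cdots(\mu+j-1)\,e_j(\Gamma)F$. Finally $|e_j(\Gamma)|^2\le\binom Nje_j(\Gamma^*\Gamma)$. With Proposition 3.4 for $\mathbb E^\circ$, we obtain
$$\frac1{8d}\le\binom{\mu+j-1}{\mu-1}\mathbb E^\circ e_j(\Gamma)\le\binom{\mu+j-1}{\mu-1}\binom Nr^{3/2}(2d)^re^{-cN}.$$
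This is false for $N\ge N_0(d,\mu)$. Hence $\mathbb P(\Omega_0)=0$, that is, $\Sigma>0$ almost surely.

The scale cancels in the ratios $\lambda_j/\lambda_1$, so they have the same limit along every subsequence. ∎
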